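# Equilibrium snapshots along environmental gradients identify directed biotic interactions in colonisation–extinction models

Claude

*Autonomous unpublished manuscript*

## Abstract

Presence–absence surveys are widely thought unable to reveal biotic interactions, because spatial associations are symmetric and are confounded by the environment. We show that neither obstacle is absolute.

We consider continuous-time colonisation–extinction dynamics at equilibrium, with all species recorded without error. Interactions may have any sign, strength, direction and order. The environment multiplies each colonisation rate by an unknown factor, and we assume that these factors satisfy no polynomial relation across sites. We prove that every directed net effect of one species on another is then identifiable, without knowing the network. One survey per site suffices if the environment is measured. If it is not, six independent plots per site suffice for any number of species, whereas four can fail to tell predator from prey. With measured environments, fundamental niches are also identifiable, for instance in connected food webs or when niches are Gaussian.

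When the environment also rescales extinction rates, we prove that pairwise multiplicative interactions remain identifiable if the asymmetric pairs connect all the species and there are at least three species. These results concern the information contained in snapshots. The sample sizes needed may be very large.

## Introduction

Whether interactions can be read from species distributions has been debated since Diamond (1975) and Connor and Simberloff (1979). The prevailing answer is negative. Co-occurrence has no direction and can be produced by a shared response to an unmeasured variable (Blanchet et al., 2020). Joint species distribution models describe realised niches and do not recover fundamental ones (Poggiato et al., 2021).

Recent work therefore targets aggregate quantities (Ohlmann et al., 2023; Barbier et al., 2025). The ELGRIN model of Ohlmann et al. factorises the distribution of a community into a Grinnellian (abiotic) part and an Eltonian (biotic) part. The latter summarises a known, undirected metanetwork by two parameters per site. Its authors tested it on dynamics in which the environment drives colonisation while interactions affect both colonisation and extinction. They left open which ecological processes can be recovered from distribution patterns at all.

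Related results exist outside ecology. Dettmer et al. (2016) inferred asymmetric pairwise spin couplings from steady states, using expansions and numerical fits. Rothenhäusler et al. (2015) identified linear cyclic systems from environments that act as unknown shifts, an idea close to ours. Stationary diffusions are identifiable, under regularity or convexity conditions, on known graphs without reciprocal pairs (Dettling et al., 2023; Schwank and Drton, 2026a,b). This excludes a predator and its prey. Salehkaleybar (2026) allows such pairs in generic linear systems, but uses targeted interventions.

In this article, we place the Grinnellian–Eltonian factorisation on the *rates* of the dynamics. The equilibrium distributions then satisfy polynomial equations that involve the interactions but not the environment. These equations can be learnt from a narrow range of environments, provided the species respond to them differently enough. They also hold in extreme environments, which act as removal and addition experiments. This gives identifiability without any genericity assumption on the interactions.

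## Material and methods

### The colonisation–extinction model

**Model description.** Let $V=\{1,\dots,N\}$, $N\ge2$, be the species pool. A community is a vector $x\in\{0,1\}^V$. It evolves as a continuous-time Markov chain in which species $i$

$$
\text{colonises at rate } z_i\,c_i(x)\ \text{ if } x_i=0,\qquad \text{goes extinct at rate } y_i\,e_i(x)\ \text{ if } x_i=1. \tag{1}
$$

The Eltonian part $\theta=(c_i,e_i)_{i\in V}$ consists of arbitrary positive functions of the other species $(x_j)_{j\ne i}$. It is shared by all sites. We normalise it by $c_i(0)=e_i(0)$. The Grinnellian part consists of the positive factors $z_i,y_i$, which vary between sites. Models of this kind appear in Gravel et al. (2011) and Cazelles et al. (2016).

We study two versions.

- In the **colonisation-driven model**, $y_i=1$ and $\theta$ is unrestricted. This is a continuous-time, nonparametric counterpart of the simulation model of Ohlmann et al. The environment of a site is $Z=(z_i)_i$.
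- In the **two-rate model**, the environment is $Z=(z_i,y_i)_i$ and interactions are pairwise multiplicative: $c_i(x)=\prod_{j\neq i}\gamma_{ij}^{x_j}$ and $e_i(x)=\prod_{j\ne i}\eta_{ij}^{x_j}$.

We write $\pi_\theta(Z)$ for the unique stationary law.

**Model interpretation.** Alone, species $i$ would be present with probability $z_i/(z_i+y_i)$. As a function of the environment, this is its *fundamental niche*. The *directed effect* of $j$ on $i$ is

$$
\rho_{ij}(x)=\frac{(c_i/e_i)(x\text{ with }x_j=1)}{(c_i/e_i)(x\text{ with }x_j=0)}. \tag{2}
$$

It is the factor by which the odds of presence of $i$ change when an experimenter maintains $j$ instead of excluding it, with the other species held at $x$. In the two-rate model, $\rho_{ij}=\gamma_{ij}/\eta_{ij}$.

A pair is *asymmetric at $x$* if $\rho_{ij}(x)\ne\rho_{ji}(x)$. We call $\theta$ *symmetric* if no pair is ever asymmetric. We call it *asymmetrically connected* if, for every $x$, the asymmetric pairs form a connected graph on $V$. This includes every connected food web whose links always benefit the consumer and harm the resource.

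### Species data

Sites are independent and identically distributed. We consider two designs.

- In the **gradient design**, we observe covariates $W$ and one community drawn from $\pi_\theta(Z)$. The environment $Z$ is an unknown function of $W$.
- In the **$m$-plot design**, no covariate is observed and $Z$ has an unknown law. We observe $m$ communities which, given $Z$, are independent with law $\pi_\theta(Z)$.

**Definition 1.** The environment is *non-degenerate* if no nonzero polynomial vanishes almost surely at $Z$.

This holds if $Z$ has a density, however concentrated. It can also hold along a short piece of a single gradient, for any $N$. Suppose that each coordinate of $Z$ is the exponential of a quadratic in a scalar $W$ whose support contains an interval. Pairwise non-proportional exponentials of polynomials are linearly independent. Hence $Z$ is non-degenerate whenever the non-constant parts of the quadratics are linearly independent over $\mathbb Q$, which is true for almost all coefficients.

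A quantity is *identified* if it takes the same value under every specification of the model that gives the same law to the data. Competing specifications may have any network, and their environment may be degenerate.

## Results

### Directed effects and fundamental niches

**Theorem 1.** *In the colonisation-driven model, let $\theta$ be arbitrary and the environment non-degenerate.*

*(a) All directed effects $\rho_{ij}(x)$ are identified in the gradient design and in the six-plot design. If $\theta$ is asymmetrically connected, all the functions $c_i,e_i$ are identified up to one common factor, the unit of time.*

*(b) In the gradient design, the fundamental niches are identified, for almost every $W$, in each of the following cases:*

1. *$\theta$ is asymmetrically connected;*
2. *$\theta$ is symmetric;*
3. *the $\log z_i$ are restricted to be polynomials in $W$, as for Gaussian niches, and the support of $W$ contains an open set.*

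In case 1, the data therefore determine the equilibrium outcome of every species-removal experiment along the gradient.

### An explicit estimator

Fix $i,j$ and $x$. Let $U\subseteq V$ contain $i$, $j$ and every species that affects their rates. One may always take $U=V$, and a known sparse metanetwork allows a small $U$. Let $\Pi$ be the marginal of $\pi_\theta(Z)$ on $U$, and let $v(\Pi)$ list its monomials of degree three. Set

$$\Gamma=\mathbb E\,[v(\Pi)v(\Pi)^\intercal].$$

Each entry of $\Gamma$ is the probability of a given outcome in six plots.

Let $w,a,b,t$ be the coordinates of $\Pi$ at $(x_i,x_j)=(0,0),(1,0),(0,1),(1,1)$, with the other species as in $x$. The monomials $a^2b$ and $wat$ index two rows of $\Gamma$.

**Theorem 2.** *Under the assumptions of Theorem 1, the orthogonal projector $P$ onto $\ker\Gamma$ satisfies*

$$
\rho_{ij}(x)=-\,P_{a^2b,\;wat}\,/\,P_{wat,\;wat}. \tag{3}
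$$

*Given $L$ sites with six plots each, let $\hat\Gamma$ be the symmetrised matrix of empirical frequencies. Replace $P$ in (3) by the spectral projector of $\hat\Gamma$ for the eigenvalues below $L^{-1/4}$. The resulting estimator is $\sqrt L$-consistent and asymptotically normal.*

*In the gradient design, suppose that $W$ lies in a bounded interval and $\log Z$ is Lipschitz in $W$. The same estimator, applied to blocks of six consecutive sites along the gradient, is $\sqrt L$-consistent.*

### How many plots are needed?

**Theorem 3.** *Consider the colonisation-driven model.*

*(a) For every $N\ge2$, there are two specifications with non-degenerate environments and the same law for four plots, one with $(\rho_{12},\rho_{21})=(2,\tfrac12)$ and the other with $(\rho_{12},\rho_{21})=(\tfrac12,2)$.*

*(b) For $N=2$, Theorem 1(a) holds with five plots.*

The minimal number of plots is thus five for two species, and five or six for every larger pool.

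### Environments that act on both rates

**Theorem 4.** *In the two-rate model, let $N\ge3$, let $\theta$ be asymmetrically connected and let the environment be non-degenerate.*

*(a) In the gradient design, all $\gamma_{ij}$, all $\eta_{ij}$ and the fundamental niches are identified.*

*(b) All $\gamma_{ij}$ and $\eta_{ij}$ are identified from $4N$ plots per site. Twelve plots suffice if the interacting pairs are known and are all asymmetric.*

*For $N=2$, by contrast, neither design can distinguish $(\rho_{12},\rho_{21})$ from $(\rho_{21},\rho_{12})$.*

## Discussion

A single equilibrium distribution says nothing about direction when interactions are unrestricted, since every positive law is stationary for some symmetric $\theta$. Direction appears in the way associations change between environments. For two species, equation (S.3) below shows that the odds ratio of co-occurrence is a weighted mean of $\rho_{12}$ and $\rho_{21}$, with weights set by the environment.

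This also bears on maps of association strength. For two species, the two ELGRIN parameters of a site sum to the log odds ratio. A fixed predator–prey interaction makes this sum positive in some environments and negative in others. A change of sign across a map therefore need not indicate any change in the interaction.

The proofs borrow several ideas. Eliminating nuisance parameters through polynomial invariants is classical in phylogenetics (Cavender and Felsenstein, 1987) and has been used for biochemical steady states (Harrington et al., 2012). Doubling the group size to obtain a square follows the theory of grouped mixtures (Vandermeulen and Scott, 2019). Reading equations from the kernel of a moment matrix follows Pauwels et al. (2021).

The assumptions are substantial. We require equilibrium, independent plots, perfect detection, no unrecorded interacting species, and the factorisation (1). We do not cover synchronous discrete-time updates, nor evenly spaced Gaussian niches of equal width, which are degenerate. Both occur in the simulations of Ohlmann et al. Moreover, estimator (3) extrapolates to extreme environments. Its accuracy depends on the smallest positive eigenvalue of $\Gamma$, which may be tiny on a short gradient, and we make no finite-sample claim.

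Two mathematical questions remain open: whether five plots suffice for every $N$, and whether Theorem 1(b) holds outside the three listed cases.

---

# Appendix S1

Primes refer to a competing specification. We write $M_\theta$ for the set of stationary laws over all positive environments, and $\overline M_\theta$ for its closure.

## S.1 Equations satisfied by equilibrium communities

### S.1.1 Eliminating the environment

Put $X^S=\prod_{i\in S}X_i$ and define the following linear forms in a law $\pi$:

$$A_i[f]=\mathbb E_\pi[c_i(X)(1-X_i)f],\qquad B_i[f]=\mathbb E_\pi[e_i(X)X_if].$$

Write $A_i=A_i[1]$ and $B_i=B_i[1]$. The $X^S$ span all functions, so $\pi$ is stationary if and only if

$$
\sum_{i\in S}\big(z_iA_i[X^{S\setminus i}]-y_iB_i[X^{S\setminus i}]\big)=0\qquad\text{for all nonempty }S\subseteq V. \tag{S.1}
$$

Singletons give $z_i/y_i=B_i/A_i$. In the colonisation-driven model, substituting this into the equation for $S=\{i,j\}$ shows that the cubic form

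$$
F_{ij}=A_j\big(A_iB_i[X_j]-B_iA_i[X_j]\big)+A_i\big(A_jB_j[X_i]-B_jA_j[X_i]\big)
$$

vanishes on $M_\theta$. Its coefficients depend only on $\theta$.

**Lemma 1 (Transfer).** *In either model, let $Z$ be non-degenerate.*

*(i) If a polynomial $f$ satisfies $f(\pi_\theta(Z))=0$ almost surely, then $f$ vanishes on $\overline M_\theta$.*

*(ii) Suppose that $(\theta',Z')$ gives the same law to the data, in the gradient design or with $m\geq 2d$ plots. Then every form of degree $d$ that vanishes on $M_{\theta'}$ vanishes on $\overline M_\theta$.*

*Proof.* By Cramer's rule, $f\circ\pi_\theta$ is a rational function of the environment. In (i), its numerator vanishes almost surely, hence identically.

For (ii), in the gradient design we have $\pi_\theta(Z)=\pi_{\theta'}(Z')$ almost surely, because both are the conditional law given $W$. In the plot design, the data determine all moments of $\pi_\theta(Z)$ of order $2d$. Hence $\mathbb E f(\pi_\theta(Z))^2=\mathbb E f(\pi_{\theta'}(Z'))^2=0$. In both cases (i) applies. ∎

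### S.1.2 Extreme environments as experiments

From here until Section S.4, we work in the colonisation-driven model.

**Lemma 2 (Freezing).** *Fix $z_i$ for $i\in T$, and send each other $z_k$ to $0$ or to $\infty$. Then $\pi_\theta(z)$ converges to the stationary law of the chain on $T$ in which each $k\notin T$ is frozen at $0$ or at $1$, respectively.*

*Proof.* The identity $z_kA_k=B_k$ gives $\pi(X_k=1)\le Cz_k$ and $\pi(X_k=0)\le C/z_k$, with $C$ depending only on $\theta$. Every limit point is therefore supported on the stated face of the cube. It satisfies (S.1) for all $S\subseteq T$, since these equations do not involve the other $z_k$. They characterise the stationary law of the frozen chain. ∎

Take $T=\{i,j\}$, with the other species frozen at $x$. Denote the four probabilities on this square by $w,a,b,t$, as in the main text. Let $c_i^0,c_i^1$ be the values of $c_i$ when the other free species is absent or present, and similarly for $e_i,c_j,e_j$. Then $A_i=c_i^0w+c_i^1b$ and $B_i=e_i^0a+e_i^1t$. Direct substitution gives

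$$
F_{ij}=\ell_i\,(wt-\rho_{ij}ab)+\ell_j\,(wt-\rho_{ji}ab), \tag{S.2}
$$

where $\ell_i=c_i^0e_i^1(c_j^0w+c_j^1a)$ and $\ell_j=c_j^0e_j^1(c_i^0w+c_i^1b)$.

**Lemma 3 (Two free species).** *The stationary laws on the square are exactly the positive laws with*

$$
\frac{wt}{ab}=g(w,a,b):=\frac{\rho_{ij}\ell_i+\rho_{ji}\ell_j}{\ell_i+\ell_j}. \tag{S.3}
$$

*The coefficients of any cubic form $f(w,a,b,t)$ that vanishes on these laws satisfy $f_{a^2b}=-\rho_{ij}f_{wat}$.*

*Proof.* Equation (S.3) says that $F_{ij}=0$. Conversely, if it holds, then $z_i=B_i/A_i$ and $z_j=B_j/A_j$ solve the three equations (S.1) on the square.

By homogeneity, $f(1,a,b,ab\,g(1,a,b))=0$ for all $a,b>0$. Differentiating at $b=0$ gives

$$
f_{w^2b}+f_{wab}\,a+f_{a^2b}\,a^2+a\,g(1,a,0)\,\big(f_{w^2t}+f_{wat}\,a+f_{a^2t}\,a^2\big)=0 .
$$

As $a\to\infty$, we have $g(1,a,0)\to\rho_{ij}>0$. The order $a^3$ gives $f_{a^2t}=0$. The order $a^2$ then gives the claim. ∎

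## S.2 Identification and estimation

### S.2.1 Proof of Theorem 1

**(a)** By Lemmas 1 and 2, $F'_{ij}$ vanishes on the stationary laws of $\theta$ on each $\{i,j\}$-square. By (S.2), its coefficient of $wat$ is positive, and its coefficient of $a^2b$ is $-\rho'_{ij}(x)$ times that one. Lemma 3 gives $\rho'_{ij}(x)=\rho_{ij}(x)$.

Adding species one at a time in (2), starting from $c_i(0)=e_i(0)$, we obtain $c'_i/e'_i=c_i/e_i$. Each edge of the cube thus carries a single number $\kappa=c'_i/c_i=e'_i/e_i$.

On each square, the vanishing of $F'_{ij}$ also gives $g'=g$. If the pair is asymmetric there, then

$$\ell'_j/\ell'_i=(\rho_{ij}-g)/(g-\rho_{ji})=\ell_j/\ell_i .$$

This function of $(w,a,b)$ determines $c_i^1/c_i^0$, $c_j^1/c_j^0$ and $e_j^1/e_i^1$. So $\kappa$ takes the same value on all four edges of the square.

If $\theta$ is asymmetrically connected, it follows that all $N$ edges at any vertex share one value of $\kappa$. Neighbouring vertices share an edge, so $\kappa$ is constant.

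**(b)** Almost surely $z'_i=B'_i/A'_i$, evaluated at $\pi_\theta(z)$. In case 1, $\kappa$ is constant and so $z_i'=z_i$.

In case 2, the sum of the oriented increments $\log(c_i/e_i)$ around each square is zero. They are therefore the increments of a function $\Phi$ on the cube. Detailed balance gives $\pi_\theta(z)(x)\propto e^{\Phi(x)}\prod_iz_i^{x_i}$. The same $\Phi$ serves for $\theta'$, so $z'=z$.

In case 3, write the rational function $\tau(z)=B'_i/(z_iA'_i)$ as $Q_1/Q_2$, with $Q_1,Q_2$ nonzero polynomials. By continuity, $Q_1(Z)=(z'_i/z_i)\,Q_2(Z)$ for $W$ in an open set. Both sides are linear combinations of exponentials of polynomials in $W$. By non-degeneracy, distinct monomials in $Z$ are non-proportional.

Linear independence forces some term on the right to be proportional to a term on the left. Hence $z'_i/z_i$ is a constant times a Laurent monomial in $Z$. By non-degeneracy, $\tau$ equals this expression identically. By Lemma 2 with $T=\{i\}$, $\tau(z)\to1$ whenever $z_i$ is fixed and all other $z_k$ tend to zero. Hence $\tau\equiv1$. ∎

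### S.2.2 Proof of Theorem 2

Identify a cubic form $f$ with its vector of coefficients, so that $f^\intercal\Gamma f=\mathbb Ef(\Pi)^2$. By Lemmas 1–3, every $f\in\ker\Gamma$ satisfies $f_{a^2b}=-\rho_{ij}(x)f_{wat}$. This applies to the column of $P$ indexed by $wat$.

The form $F_{ij}$ depends only on the marginal on $U$. It lies in $\ker\Gamma$ and has a nonzero coefficient of $wat$. Thus $P_{wat,wat}>0$, which proves (3).

Choose an ordering of the three factors of each monomial. Let $\phi$ be the vector of indicators that three plots show these ordered outcomes. Then $\hat\Gamma$ is the symmetrised average of $\phi(X^1,X^2,X^3)\phi(X^4,X^5,X^6)^\intercal$ over sites. It is a mean of bounded independent copies of a matrix with expectation $\Gamma$, so $\sqrt L(\hat\Gamma-\Gamma)$ is asymptotically normal.

By Weyl's inequality, with probability tending to one, exactly $\dim\ker\Gamma$ eigenvalues of $\hat\Gamma$ lie below $L^{-1/4}$. The projector onto this isolated group of eigenvalues is a smooth function of the matrix near $\Gamma$. The delta method gives a normal limit, possibly with zero variance.

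In the gradient design, condition on the covariates. The blocks are then independent, and $\Pi$ is Lipschitz in $W$. The conditional mean of a block's contribution differs from the average of $v(\Pi)v(\Pi)^\intercal$ over its six sites by at most a constant times the block's width. The widths have a bounded sum, so the total bias is $O(1/L)$. Thus $\hat\Gamma-\Gamma=O_{\mathbb P}(L^{-1/2})$, and smoothness of the projector gives the result. ∎

## S.3 The number of plots: proof of Theorem 3

### S.3.1 Five plots suffice for two species

For $N=2$, the function $q=(g-g')(\ell_1+\ell_2)(\ell'_1+\ell'_2)$ is a quadratic form in $(w,a,b)$. The quintic form $qF'_{12}$ vanishes on $M_{\theta'}$. On $M_\theta$, equations (S.2) and (S.3) give

$$qF'_{12}=ab\,q^2/(\ell_1+\ell_2)\ge0.$$

If the laws of five plots agree, this quantity has mean zero. So $q$, and with it $F'_{12}$, vanishes almost surely at $\pi_\theta(Z)$. By Lemma 1(i), $F'_{12}$ vanishes on $M_\theta$. This is all that the proof of Theorem 1(a) uses. ∎

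### S.3.2 Four plots do not suffice

It is enough to treat $N=2$. For larger $N$, add the same non-interacting species to both specifications, with independent environments that have densities. Take the following rates, listed with the other species absent and then present.

| | $c_1$ | $e_1$ | $c_2$ | $e_2$ | $(\rho_{12},\rho_{21})$ | $\ell_1:\ell_2$ |
|---|---|---|---|---|---|---|
| $\theta$ | 4, 4 | 4, 2 | 1, 1 | 1, 2 | $(2,\frac12)$ | $(w+a):(w+b)$ |
| $\theta'$ | 2, 1 | 2, 2 | 4, 8 | 4, 4 | $(\frac12,2)$ | $(w+2a):(2w+b)$ |

Here $q$ is proportional to $(w+a)(w+2a)-(w+b)(2w+b)$. The conic $q=0$ is smooth and is parametrised by

$$w(k)=2-k^2,\qquad a(k)=k^2+k-1,\qquad b(k)=2k^2+k-2 .$$

These three values are positive near $k=1$, and along the conic $g=(4+k)/(2+2k)$. Since $g-g'$ vanishes there to first order only, the surfaces $M_\theta$ and $M_{\theta'}$ cross transversally along an arc $C$. In homogeneous coordinates, $C$ is given by

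$$\Psi(k,t):=2(1+k)\,w(k)\,t-(4+k)\,a(k)\,b(k)=0 .$$

The polynomial $\Psi$ is irreducible, because it is linear in $t$ with coprime coefficients. Give $k$ weight 1 and $t$ weight 2. Then $\Psi$ has weighted degree 5.

*Claim: a quartic form $h$ with $h\ge0$ on $M_\theta$ and $h\le0$ on $M_{\theta'}$ is zero.*

On $C$ we have $h=0$, which is an extreme value of $h$ on both surfaces. By transversality, the gradient of $h$ vanishes on $C$. Put $\tilde h(k,t)=h(w(k),a(k),b(k),t)$. Both $\tilde h$ and $\partial_t\tilde h$ vanish on an arc of $\{\Psi=0\}$, so $\Psi^2$ divides $\tilde h$. But $\tilde h$ has weighted degree at most $8<10$. Hence $\tilde h=0$, and $h=qh_1$ for a quadratic form $h_1$.

The gradient of $q$ is nonzero on $C$, so $h_1$ vanishes on $C$. Then $\Psi$ divides $\tilde h_1$, which has weighted degree at most 4. So $\tilde h_1=0$ and $h$ is a constant multiple of $q^2$. The two sign conditions force the constant to be zero. This proves the claim.

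Let $\sigma$ be a probability measure with positive density on $(0,\infty)^2$. On the space of quartic forms, consider the convex function

$$h\mapsto\int e^{-h(\pi_\theta(z))}\,d\sigma(z)+\int e^{h(\pi_{\theta'}(z))}\,d\sigma(z).$$

By the claim, it tends to infinity along every ray, so it has a minimiser $h$. At this minimiser, every quartic form $f$ satisfies

$$\int f(\pi_\theta)\,e^{-h(\pi_\theta)}\,d\sigma=\int f(\pi_{\theta'})\,e^{h(\pi_{\theta'})}\,d\sigma .$$

Taking $f=(w+a+b+t)^4$ shows that the two tilted measures have equal mass. After normalisation, they are environment laws with positive densities that give the same law to four plots. ∎

## S.4 The two-rate model: proof of Theorem 4

For $T\subseteq V$ with $|T|\ge3$, the equations (S.1) with $S\subseteq T$ form a linear system in $(z_i,y_i)_{i\in T}$. Its maximal minors are forms of degree $2|T|$ in $\pi$ that vanish on the stationary laws. In the gradient design, or with $m\ge4|T|$, Lemma 1 therefore gives:

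> $(\mathrm H_T)$ For every $\pi\in M_\theta$, the system written for $\theta'$ has a nonzero real solution $(z'_i,y'_i)_{i\in T}$.

We may *recode* a species $j$ by replacing $x_j$ with $1-x_j$ in both specifications. This exchanges $\gamma_{jk}$ with $\eta_{jk}$, inverts $\gamma_{kj}$ and $\eta_{kj}$, and reparametrises the environment. It inverts both $\rho_{jk}$ and $\rho_{kj}$. It therefore preserves asymmetry, $(\mathrm H_T)$ and the equalities to be proved.

### S.4.1 The limit of rare species

Identify a community with its set of present species.

**Lemma 4.** *Fix $y$, put $z=\varepsilon y$ and let $\varepsilon\to0$. Then $\varepsilon^{-|S|}\pi(S)\to g_S(y)$, where $g_S=1$ for $|S|\le1$ and*

$$
\sum_{i\in S}y_i\Big(\prod_{j\in S\setminus i}\eta_{ij}\Big)\Big(g_S-g_{S\setminus i}\prod_{j\in S\setminus i}\rho_{ij}\Big)=0. \tag{S.4}
$$

*Under $(\mathrm H_T)$, some nonzero $y'\in\mathbb R^T$ satisfies (S.4) for all $S\subseteq T$, with $\eta',\rho'$ in place of $\eta,\rho$ and the same $g$.*

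*Proof.* By (S.1) and induction on $|S|$, we have $\mathbb EX^S=O(\varepsilon^{|S|})$. Each expectation in (S.1) is therefore given, to leading order, by the smallest community that contributes to it. Dividing by $\varepsilon^{|S|}$ yields the convergence and (S.4).

For $\theta'$, singletons give $z'_i=y'_iB'_i/A'_i=\varepsilon y'_i(1+o(1))$. In particular $y'\ne0$. Normalise $\|y'\|=1$ and pass to a convergent subsequence. ∎

Thus $g_{ij}$ is the mean of $\rho_{ij}$ and $\rho_{ji}$ with weights $y_i\eta_{ij}$ and $y_j\eta_{ji}$.

For a triple $T=\{1,2,3\}$, we use the following notation until Section S.4.4:

$$u=g_{12},\quad v=g_{13},\quad s=g_{23},\quad G=g_{123},$$

$$a=\rho_{12},\quad\alpha=\rho_{21},\quad b=\rho_{13},\quad\beta=\rho_{31},\quad\lambda=\eta_{23}/\eta_{13},\quad\mu=\eta_{32}/\eta_{12}.$$

Take the determinant of the rows $12,13,23$ of (S.4), and that of the rows $12,13,123$. Up to nonzero constants, they are

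$$\Delta=\eta_{12}\eta_{23}\eta_{31}(u-a)(v-\beta)(s-\rho_{23})+\eta_{21}\eta_{32}\eta_{13}(u-\alpha)(v-b)(s-\rho_{32}),$$

$$
\begin{aligned}
H={}&(u-\alpha)(v-\beta)(G-abs)-\lambda(u-a)(v-\beta)(G-\alpha\rho_{23}v)\\
&-\mu(u-\alpha)(v-b)(G-\beta\rho_{32}u).
\end{aligned}
$$

By Lemma 4, the polynomials $\Delta,H,\Delta',H'$ all vanish at $g(y)$ for every $y>0$.

### S.4.2 Three-species modules

**Lemma 5 (Paths).** *Suppose that the pairs 12 and 13 are asymmetric and 23 is not. Then every nonzero polynomial relation between $u,v,G$ has degree at least two in each of $u$ and $v$. Moreover, $\rho'=\rho$ on the triple.*

*Proof.* Here $s=\rho_{23}=\rho_{32}$ is constant and $(u,v)$ fills an open rectangle. Replacing $G$ by $sG$ and dividing by $s$ turns $H$ into the same expression with $s=\rho_{23}=\rho_{32}=1$. Put $\tilde u=u-a$, $\tilde v=v-b$ and $K=(\alpha-a)(\beta-b)\neq0$. Then

$$H=(G-\alpha v-\beta u+\alpha\beta)\,D+(u-\alpha)(v-\beta)\,R,$$

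where

$$
\begin{aligned}
D&=(1-\lambda-\mu)\tilde u\tilde v-(\beta-b)(1-\lambda)\tilde u-(\alpha-a)(1-\mu)\tilde v+K,\\
R&=\beta(1-\lambda)\tilde u+\alpha(1-\mu)\tilde v-K .
\end{aligned}
$$

The $2\times2$ array of coefficients of $D$ has determinant $-\lambda\mu K\ne0$. So $D$ is irreducible and involves both variables. If $D$ divided $R$, the constant terms would give $R=-D$. This would force $\lambda+\mu=1$ and $b(1-\lambda)=0$, which is impossible. Hence $H$, which is linear in $G$, is irreducible and divides every relation. Its coefficients of $v^2$ and $u^2$ are $\lambda\alpha(u-a)$ and $\mu\beta(v-b)$. This proves the first statement.

Since $\Delta'$ vanishes for all $(u,v)$, either $\rho'_{23}=\rho'_{32}=s$, or $a'=\alpha'$ and $b'=\beta'$. In the second case, $H'$ is $(u-a')(v-b')$ times a nonzero affine form in $(u,v,G)$. That form would be a relation, contradicting the first statement.

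So the first case holds, and $H'$ rescales to the same form as $H$. Both have total degree three, so $H'=kH$ for a constant $k\ne0$. We compare the two sides.

- The coefficients of $v^2$ and $u^2$ give $a'=a$, $b'=b$, $\lambda'\alpha'=k\lambda\alpha$ and $\mu'\beta'=k\mu\beta$.
- The coefficient of $G$ at $(u,v)=(a,b)$ gives $K'=kK$.
- At $u=a$ and $G=ab$, we have $H=-\mu aK\tilde v$. Hence $\mu'=\mu$, and symmetrically $\lambda'=\lambda$.

It follows that $\alpha'=k\alpha$ and $\beta'=k\beta$. Finally, $D'=kD$ gives $(k-1)(1-\lambda-\mu)=0$ and $(k-1)(1-\lambda)b=0$. Since $\mu>0$, we obtain $k=1$. ∎

Put $h_i=y_i\eta_{ij}\eta_{ik}$ for $\{i,j,k\}=\{1,2,3\}$. Equation (S.4) gives

$$G=\frac{\sum_ih_i\,\rho_{ij}\rho_{ik}\,g_{jk}}{h_1+h_2+h_3}. \tag{S.5}$$

**Lemma 6 (Triangles).** *Suppose that all three pairs are asymmetric. After recoding at most one species, the rational function $G(y)$ has a pole along $h_1+h_2+h_3=0$. Moreover, $\rho'=\rho$ on the triple.*

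*Proof.* Label the species so that $\rho_{21}\ne1$, that is, $\gamma_{21}\ne\eta_{21}$. Recoding species 2 if necessary, we may assume that $\eta_{21}\ne\eta_{31}$. The numerator of (S.5) is then regular at $h=(0,1,-1)$, where it equals $\rho_{21}\rho_{31}(\rho_{23}-\rho_{32})\ne0$. So the pole does not cancel.

The polynomial $\Delta$ has degree one in each variable. By asymmetry, it has no factor involving a single variable, so it is irreducible. Since $(u,v)$ fills an open set, $\Delta$ divides $\Delta'$. The coefficient of $uvs$ in $\Delta'$ is positive, so $\Delta'$ is a nonzero constant multiple of $\Delta$.

The values of $u$ at which $\Delta$ factorises in $(v,s)$ are exactly $a$ and $\alpha$. So $a',\alpha'$ are these two values in some order; they are distinct because $\Delta'$ is irreducible. Reading off the factors at these values, either $\rho'=\rho$ on the triple, or $\rho'_{ij}=\rho_{ji}$ for all its pairs.

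In the transposed case, the pair equations of Lemma 4 give $y'_i\propto\kappa_i/y_i$ for constants $\kappa_i>0$. Formula (S.5) for $\theta'$ then expresses $G$ with a denominator made of two kinds of factors. One is an irreducible quadric $k_1y_2y_3+k_2y_1y_3+k_3y_1y_2$ with $k_i>0$. The others are linear forms in two variables. This contradicts the pole. ∎

**Remark.** The dichotomy in this proof is the smallest case of the uniqueness of tensor decompositions (Kruskal, 1977). Dettmer et al. (2016) met a similar transposition ambiguity in their weak-coupling expansion.

### S.4.3 From modules to the network

Each asymmetric pair lies in a path or a triangle, because $N\geq3$ and $\theta$ is asymmetrically connected. So $\rho'=\rho$ on all asymmetric pairs. Put $\xi_{ij}=\eta'_{ij}/\eta_{ij}$.

**Lemma 7.** *Suppose that $(\mathrm H_T)$ holds and that the asymmetric pairs within $T$ connect $T$. Then $\rho'=\rho$ on $T$. Moreover, $\xi_{ik}=\xi_{jk}$ for distinct $i,j,k\in T$ whenever $ij$ is asymmetric.*

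*Proof.* For an asymmetric pair, the two versions of (S.4) give $\xi_{ij}y'_i/y_i=\xi_{ji}y'_j/y_j$. Following a spanning tree, we obtain $y'_i\propto\kappa_iy_i$, with constants $\kappa_i>0$ independent of $y$. They satisfy $\kappa_i\xi_{ij}=\kappa_j\xi_{ji}$ on asymmetric pairs.

For any other pair, $g_{ij}=\rho_{ij}=\rho_{ji}$, so

$$\kappa_iy_i\eta'_{ij}(\rho_{ij}-\rho'_{ij})+\kappa_jy_j\eta'_{ji}(\rho_{ji}-\rho'_{ji})=0\quad\text{for all }y>0.$$

Hence $\rho'=\rho$ on $T$.

Now let $t_i,t_j,t_k$ be the terms of (S.4) for $S=\{i,j,k\}$, with $ij$ asymmetric. The primed equation has the terms $\kappa_i\xi_{ij}\xi_{ik}t_i$, and so on. Let $y_k\to0$. Then $t_k\to0$, and $g_S$ tends to a value strictly between $\rho_{ij}\rho_{ik}\rho_{jk}$ and $\rho_{ji}\rho_{ik}\rho_{jk}$. So $t_i$ and $t_j$ have opposite nonzero limits. Therefore $\kappa_i\xi_{ij}\xi_{ik}=\kappa_j\xi_{ji}\xi_{jk}$, which gives $\xi_{ik}=\xi_{jk}$. ∎

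### S.4.4 Separating colonisation from extinction

**Lemma 8.** *If the pair 12 is asymmetric, then $\xi_{21}=1$.*

*Proof.* Choose a third species such that 13 or 23 is asymmetric. If both are, first recode as in Lemma 6. Since $\rho'=\rho$ on the triple, this at most inverts $\xi_{21}$.

We now keep species 1 common. Put $z_1=ry_1$ with $r>0$, and $z_j=\varepsilon y_j$ for $j\ne1$. Repeat the proof of Lemma 4 with the test functions $X_1X^S$ and $(1-X_1)X^S$ for $S\subseteq\{2,3\}$. Each nonempty $S$ gives an invertible $2\times2$ system. On communities contained in the triple, $\varepsilon^{-x_2-x_3}\pi(x)$ therefore has a positive limit.

Write this limit as a constant times $r^{x_1}m_2^{x_2}m_3^{x_3}g_x$, where $g_x=1$ for communities with at most one species. We keep the names $u,v,s,G$ for the other values of $g_x$.

Put $p=r\eta_{21}$ and $q=r\eta_{31}$. The balance of species 2 gives $\lim z_2/\varepsilon=y_2m_2(1+pu)/(1+p\alpha)$, and similarly for species 3. Set

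$$h_1=y_1\eta_{12}\eta_{13},\qquad h_2=\frac{y_2\eta_{21}\eta_{23}}{1+p\alpha},\qquad h_3=\frac{y_3\eta_{31}\eta_{32}}{1+q\beta}.$$

The limiting balance equations at the communities $12$, $13$, $23$ and $123$ become

$$
\begin{aligned}
&\lambda h_1(u-a)+h_2(u-\alpha)=0,\qquad \mu h_1(v-b)+h_3(v-\beta)=0,\\
&h_1(G-abs)+h_2\Big[\frac{\rho_{23}-s}{p}+u\rho_{23}-\alpha s\Big]+h_3\Big[\frac{\rho_{32}-s}{q}+v\rho_{32}-\beta s\Big]=0,\\
&h_1(abs-G)+h_2\big[\alpha v\rho_{23}-G+p\alpha(uv\rho_{23}-G)\big]\\
&\hspace{5.3em}+h_3\big[\beta u\rho_{32}-G+q\beta(uv\rho_{32}-G)\big]=0 .
\end{aligned}\tag{S.6}
$$

Multiplying the equation for $23$ by $r$ shows that, as $r\to0$, the solution $(u,v,s,G)$ tends to that of (S.4).

By $(\mathrm H_T)$, the same $(u,v,s,G)$ satisfies (S.6) with $p'=\xi_{21}p$, $q'=\xi_{31}q$ and some $h'\ne0$. Indeed, Lemma 7 gives $\rho'=\rho$ and $\lambda'=\lambda$. It also gives $\mu'=\mu$ if 13 is asymmetric, and otherwise the equation containing $\mu$ is void.

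*Case 1: the pair 13 is asymmetric.* The first line of (S.6) gives $h'\propto h$. Subtract the two versions of the last equation, divide by $r$ and let $r\to0$. With $\delta_j=\gamma'_{j1}-\gamma_{j1}$, we obtain

$$(\delta_2h_2+\delta_3h_3)\,G=uv\,(\delta_2h_2\rho_{23}+\delta_3h_3\rho_{32})\quad\text{for all }y>0 .$$

Suppose that $\delta_2\ne0$. For a path, this gives $G=uvs$, contradicting Lemma 5. For a triangle, it contradicts the pole in Lemma 6. So $\delta_2=0$, that is, $\xi_{21}=1$.

*Case 2: the pair 13 is not asymmetric.* Then $v=b=\beta$ and the pair 23 is asymmetric. By Lemma 7, $\xi_{21}=\xi_{31}=:\xi$. The first equation gives $h_2=k h_1$ and $h_2'=k h_1'$, where $k=-\lambda(u-a)/(u-\alpha)$.

The last two equations form a singular system in $(h_1,h_3)$. Its determinant, multiplied by $q/(1+qv)$, equals $E_0+rE_1$, where

$$
\begin{aligned}
E_0&=\tfrac{\eta_{31}}{\eta_{21}}\,k\,(uv\rho_{32}-G)(\rho_{23}-s)-(\rho_{32}-s)\big[abs-G+k(\alpha v\rho_{23}-G)\big],\\
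E_1&=\eta_{31}(uv\rho_{32}-G)\big[G-abs+k(u\rho_{23}-\alpha s)\big]-\gamma_{21}\,k\,(\rho_{32}-s)(uv\rho_{23}-G).
\end{aligned}
$$

So $E_0+rE_1=0$. The primed system likewise gives $E_0+\xi rE_1=0$.

If $\xi\ne1$, then $E_1=0$, and this persists as $r\to0$. Now $(u-\alpha)E_1$ is a polynomial in $(u,s,G)$ of degree at most one in $s$. It is nonzero because it contains $G^2$. This contradicts Lemma 5 applied to the path centred at species 2. ∎

### S.4.5 Conclusion

In the gradient design or with $4N$ plots, Lemma 7 applies with $T=V$, so $\rho'=\rho$. Given $i\ne k$, follow a path of asymmetric pairs from $i$ to $k$, and let $j$ be its last species before $k$. Lemmas 7 and 8 give $\xi_{ik}=\xi_{jk}=1$. Hence $\eta'=\eta$ and $\gamma'=\gamma$. In the gradient design, the niches follow from $z_i/y_i=B_i/A_i$.

If the interacting pairs are known and all asymmetric, only these pairs need to be identified. Lemmas 5, 6 and 8 do this using triples alone, so twelve plots suffice.

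Finally, let $N=2$ and $\rho_{12}\ne\rho_{21}$, and return to the notation of (S.2). A positive law is stationary if and only if the same net flux $J$ crosses each edge of the cycle $00\to10\to11\to01\to00$. Solving the two equations of species 1 gives

$$z_1d_1=J(e_1^0a+e_1^1t),\qquad y_1d_1=J(c_1^0w+c_1^1b),\qquad d_1=c_1^0e_1^1(wt-\rho_{12}ab).$$

The analogous formulas hold for species 2 with $-J$. Since $d_1$ and $d_2$ cannot both vanish, positive solutions exist exactly when they have opposite signs. Thus $M_\theta$ consists of all positive laws whose odds ratio lies strictly between $\rho_{12}$ and $\rho_{21}$. This set is unchanged when the two effects are exchanged. ∎
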